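# Equality tests of high-dimensional covariance matrices under arbitrary eigenstructures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ishii, Yata and Aoshima (2019) tested the equality of two covariance matrices when the first eigenvalue is simple and strongly spiked and its scores are Gaussian. We give a test procedure that needs none of these assumptions. Its null distribution is asymptotically normal under a fourth-moment condition, for any dimension, eigenvalues and ratio of sample sizes. It is consistent under the separation conditions of that test and of the Frobenius-norm tests, and also against much smaller differences that the spikes hide from them. In particular, it detects a difference between the non-spiked parts at the rate available after an oracle has removed the spike. The separation rate is minimax around every positive definite covariance matrix, apart from an iterated-logarithm factor, which we show to be the necessary price of adaptation. The main tool is a noise-reduced inverse of the sample covariance matrix.

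*Keywords:* Adaptive test, HDLSS, Minimax separation rate, Noise-reduction methodology, SSE model

*MSC:* primary 62H15, secondary 62H25, 62C20

## 1. Introduction

For $i=1,2$, let $x_{i1},\dots,x_{in_i}$ be i.i.d. $d$-dimensional observations with unknown mean $\mu_i$ and covariance matrix $\Sigma_i$. The two samples are independent. Write $\Sigma_i=\sum_s\lambda_{s(i)}h_{s(i)}h_{s(i)}^T$ with $\lambda_{1(i)}\ge\dots\ge\lambda_{d(i)}\ge0$ and orthonormal $h_{s(i)}$. The problem is to test
$$H_0:\Sigma_1=\Sigma_2\quad\text{vs.}\quad H_1:\Sigma_1\ne\Sigma_2.\tag{1.1}$$
Put $D=\Sigma_1-\Sigma_2$ and $\Sigma=(\Sigma_1+\Sigma_2)/2$, and suppose $\Sigma\neq O$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Limits are taken as $n_{\min}=\min\{n_1,n_2\}\to\infty$, while $d$ and the distributions may vary arbitrarily. Our basic assumption is the following.

**(C-i)** For a constant $L\ge2$, $\operatorname{Var}\{(x_{i1}-\mu_i)^TA(x_{i1}-\mu_i)\}\le L\operatorname{tr}\{(A\Sigma_i)^2\}$ for $i=1,2$ and all symmetric $A$.

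This is weaker than assumption (A-i) of Ishii et al. (2019), under which the sphered vector $z$ has bounded fourth moments and $\operatorname{Var}(z^TBz)=2\|B\|_F^2+\sum_s(Ez_s^4-3)B_{ss}^2$. One version of our size result also uses the next assumption.

**(C-ii)** The variables $\{(x_{i1}-\mu_i)^TA(x_{i1}-\mu_i)-\operatorname{tr}(A\Sigma_i)\}^2$, over $i=1,2$, all symmetric $A$ with $\operatorname{tr}\{(A\Sigma_i)^2\}=1$ and the whole sequence of distributions, are uniformly integrable.

For example, (C-ii) holds for independent principal component (PC) scores with uniformly integrable fourth powers.

Li and Chen (2012) based a test of (1.1) on an unbiased estimator $U$ of $\|D\|_F^2$. Its normal approximation fails under the strongly spiked eigenvalue (SSE) model of Aoshima and Yata (2018). Ishii et al. (2019) treated this model with a simple first eigenvalue:
$$\liminf\frac{\lambda_{1(i)}^2}{\operatorname{tr}(\Sigma_i^2)}>0,\qquad\lambda_{2(i)}>0,\qquad\liminf\frac{\lambda_{1(i)}}{\lambda_{2(i)}}>1\qquad(i=1,2).\tag{1.2}$$
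Their statistic $T_{\rm IYA}$ has a $\chi_1^2$ null limit when the first PC scores are Gaussian.

Zhang et al. (2022) and Wang (2026) approximated the null distributions of Frobenius-norm statistics for general spectra, under higher moment conditions and with comparable sample sizes. Dörnemann (2025) covered elliptical data. These results concern calibration, and the spikes still dominate the variance of the statistic. Tests using sample eigenvalues or eigenvectors were given by Ding et al. (2023), Lam et al. (2025) and Xu et al. (2026). Shu and Zhu (2026) applied a common linear transformation to both samples. Their theory for an estimated transformation assumes $d^2=o(n_{\min})$.

We construct a single test that is valid for all eigenstructures and does not lose its separation rate to the spikes. It adapts to an unknown, possibly growing number of spikes, and we prove matching lower bounds. To our knowledge, no earlier test of (1.1) has these properties.

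Several ideas come from earlier work. Aoshima and Yata (2018) removed spikes in tests of means. Ridge whitening was used for means by Li et al. (2020) and, with sample splitting and adaptation, for kernel tests by Hagrass et al. (2024). Studentizing on held-out data follows Kim and Ramdas (2024). Our estimators build on the cross-data-matrix (CDM) and noise-reduction (NR) methods of Yata and Aoshima (2010, 2012). Negative ridge parameters were studied in regression by Kobak et al. (2020) and Tsigler and Bartlett (2023), and we use the latter's division of the spectrum into a head and a tail.

Section 2 shows what the earlier tests miss and introduces the distances we use. Section 3 constructs the statistic. Section 4 gives the test procedure with its size and power, and Section 5 gives the lower bounds. All proofs are in the appendices.

## 2. Performance of the earlier test statistics under the SSE model

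### 2.1. The earlier test procedures

Let $K=2\lambda_{1(1)}^2/n_1+2\lambda_{1(2)}^2/n_2$ and $\xi^2=1-(h_{1(1)}^Th_{1(2)})^2$. Theorem 4.2 of Ishii et al. (2019) shows that $T_{\rm IYA}$ is consistent under their (A-i), (1.2) and
$$K=o(\Delta_\star),\qquad\Delta_\star=(\lambda_{1(1)}-\lambda_{1(2)})^2+2\lambda_{1(1)}\lambda_{1(2)}\xi^{2(1+\eta+\gamma)},\tag{2.1}$$
for certain $\eta,\gamma>0$. The usual consistency condition for tests based on $U$ is
$$\operatorname{tr}(\Sigma_1^2)/n_1+\operatorname{tr}(\Sigma_2^2)/n_2=o(\|D\|_F^2).\tag{2.2}$$
Both conditions measure the difference on the scale of the largest eigenvalues.

**Example 2.1.** Take Gaussian data, $n_1=n_2\le d$, $d$ odd and $\Sigma_1=\operatorname{diag}(d,1,\dots,1)$. Consider two alternatives:

(a) $\Sigma_2=\operatorname{diag}(d,1+a,1-a,\dots,1+a,1-a)$, with $a\to0$ and $n_1a^2\to\infty$;

(b) $\Sigma_2$ is a rotation of $\Sigma_1$, with $n_1\xi^2\to0$ and $n_1d^{1/2}\xi^2\to\infty$.

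In both cases $\|D\|_F^2=o(K)$. Lemmas 2.1 and A.1–A.3 of Ishii et al. (2019) give $U/K+1\Rightarrow\chi_1^2$ and $T_{\rm IYA}\Rightarrow\chi_1^2$, exactly as under $H_0$. So the limiting power of both tests equals their size. The test of Section 4, with $b=2$, has power tending to one in both cases.

### 2.2. Distances that the spikes do not dominate

Let $\Sigma=\sum_s\lambda_sh_sh_s^T$, where $\lambda_1\ge\lambda_2\ge\cdots$ are the positive eigenvalues of $\Sigma$. For $\tau\ge0$, define
$$\Delta(\tau)=\sum_{s,t}\frac{(h_s^TDh_t)^2}{(\lambda_s+\tau)(\lambda_t+\tau)},\qquad N(\tau)=\sum_s\frac{\lambda_s^2}{(\lambda_s+\tau)^2}.$$
Thus $\Delta(\tau)=\|(\Sigma+\tau I)^{-1/2}D(\Sigma+\tau I)^{-1/2}\|_F^2$. For an integer $k\ge1$, put
$$\tau_k=\Big(\frac1k\sum_{s>k}\lambda_s^2\Big)^{1/2},\qquad\Delta_k=\Delta(\tau_k),\qquad\ell_k=\{\log\log(16k)\}^{1/2}\ (>1).$$
The $k$ largest eigenvalues do not enter $\tau_k$. The distance $\Delta_k$ measures relative differences in directions with variance above $\tau_k$, and differences on the scale $\tau_k$ in the other directions. It is nondecreasing in $k$. Since $(\lambda_1+\tau_1)^2\le2\operatorname{tr}(\Sigma^2)$,
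$$\Delta_1\ge\|D\|_F^2/\{\operatorname{tr}(\Sigma_1^2)+\operatorname{tr}(\Sigma_2^2)\}.\tag{2.3}$$

## 3. A test statistic for arbitrary eigenstructures

Choose an even integer $b\ge2$ such that $n=\lfloor n_{\min}/(6b)\rfloor\to\infty$. The default is $b=2$. The contrasts
$$y_{ij}=b^{-1/2}\sum_{u=1}^b(-1)^ux_{i,(j-1)b+u},\qquad j=1,\dots,6n,$$
have mean zero and covariance matrix $\Sigma_i$. Split $\{1,\dots,6n\}$ into blocks $\mathcal I_1,\dots,\mathcal I_6$ of size $n$. For $a=1,2,3$, let $X_a$ be the $d\times n$ matrix with columns $(y_{1j}+y_{2j})/(2n)^{1/2}$, $j\in\mathcal I_a$. Then $E(X_aX_a^T)=\Sigma$.

First, we estimate $\tau_k$ from the singular values $\acute\lambda_1\ge\dots\ge\acute\lambda_n$ of the cross data matrix $X_1^TX_2$:
$$\hat\tau_k=\Big(\frac1k\sum_{s>k}\acute\lambda_s^2\Big)^{1/2}.$$

**Proposition 3.1.** *Assume (C-i) and $k=o(n)$. With probability tending to one, $\hat\tau_k\le2\tau_k$ and $N(\hat\tau_k)\le5k$.*

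Next, we need a substitute for $(\Sigma+\tau I)^{-1}$. Let $\hat\lambda_{\min}$ be the smallest eigenvalue of the $n\times n$ dual matrix $X_3^TX_3$. For $\tau>0$, define the *NR inverse*
$$M(\tau)=\tau^{-1}\big[I_d-X_3\{X_3^TX_3+(\tau-\hat\lambda_{\min})I_n\}^{-1}X_3^T\big].$$
Let $M(0)$ be the Moore–Penrose inverse of $X_3X_3^T$. Write $\|A\|_\Sigma=\|\Sigma^{1/2}A\Sigma^{1/2}\|_F$.

**Proposition 3.2.** *Assume (C-i). For each $\beta\in(0,1)$ there are $c_\beta,C_\beta>0$, depending only on $\beta$ and $L$, with the following property. If $\tau\ge0$ and $\max\{N(\tau),1\}\le\nu\le c_\beta n$, then with probability at least $1-\beta$, $M=M(\tau)$ satisfies*
$$\operatorname{tr}\{(MD)^2\}\ge c_\beta\Delta(\tau),\qquad\|MDM\|_\Sigma^2\le C_\beta\Delta(\tau),\qquad\|M\|_\Sigma^2\le C_\beta\nu.$$

**Remark 3.1.** The condition involves $\sum_s\lambda_s^2/(\lambda_s+\tau)^2$, and not the usual ridge dimension $\sum_s\lambda_s/(\lambda_s+\tau)$, which may be far larger than $n$. For example, take $\Sigma=\operatorname{diag}(\lambda,1,\dots,1)$ with $d^{1/2}\ll\lambda\ll d/n$, and $\tau=d^{1/2}$. The spike is strong, but its direction is nearly orthogonal to the span of the data. The proposition still applies, because $N(\tau)\le2$. When $0<\tau<\hat\lambda_{\min}$, $M(\tau)$ is a multiple of a ridge inverse with a negative parameter, and it is not positive definite.

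Finally, let $\hat D=n^{-1}\sum_{j\in\mathcal I_4}(y_{1j}y_{1j}^T-y_{2j}y_{2j}^T)$. For $k$ in $\mathcal K=\{1,2,4,\dots\}\cap[1,n]$, put
$$A_k=M(\hat\tau_k)\hat DM(\hat\tau_k),$$
replacing it by $I_d$ if it is zero. For symmetric $A$ and $a=5,6$, define
$$q_j(A)=y_{1j}^TAy_{1j}-y_{2j}^TAy_{2j},\qquad t_a(A)=\frac{\sum_{j\in\mathcal I_a}q_j(A)}{\{\sum_{j\in\mathcal I_a}q_j(A)^2\}^{1/2}},$$
with $0/0=0$. Let $\hat k$ be the smallest maximizer of $t_5(A_k)/\ell_k$ over $\mathcal K$. The test statistic is
$$T=t_6(A_{\hat k}).$$
It depends on the data only through inner products, and it does not require knowledge of $L$.

## 4. New test procedure

**Theorem 4.1.** *Assume (C-i), and either $b\to\infty$ or (C-ii). Under $H_0$, $T\Rightarrow N(0,1)$.*

With $z_\alpha$ the upper $\alpha$ point of $N(0,1)$, $\alpha\in(0,1/2)$, we test (1.1) by
$$\text{rejecting }H_0\iff T>z_\alpha.\tag{4.1}$$
Under the conditions of Theorem 4.1, the size is $\alpha+o(1)$. The two distributions may differ under $H_0$.

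**Remark 4.1.** The block length $b$ may diverge arbitrarily slowly. Theorem 4.1 holds along every sequence, so for each $\varepsilon>0$ there is $b_0=b_0(\varepsilon,L)$ such that, under (C-i) alone, the size is within $\varepsilon$ of $\alpha$ whenever $b,n\ge b_0$. Thus a fixed $b$, which costs nothing in the rates below, gives any prescribed accuracy without (C-ii).

The next theorem is our main result.

**Theorem 4.2.** *Assume (C-i). If there is a sequence of integers $k\ge1$ such that*
$$k=o(n)\qquad\text{and}\qquad\frac{n\Delta_k}{k\,\ell_k}\to\infty,\tag{4.2}$$
*then $T\to\infty$ in probability, so that $\operatorname{Power}(T)=1+o(1)$.*

The test does not use the sequence $k$. Since the theorem holds along every sequence, it has an equivalent uniform form: for each $\beta>0$ there are $c,C>0$, depending only on $(\alpha,\beta,L)$, such that the power is at least $1-\beta$ whenever $\Delta_k\ge Ck\ell_k/n$ for some $k\le cn$.

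The case $k=1$ already covers the earlier conditions.

**Corollary 4.1.** *Assume (C-i), and let $b$ be bounded. Under (2.2), or under (1.2) and (2.1), $\operatorname{Power}(T)=1+o(1)$.*

To express the gain in terms of eigenstructures, take $1\le r<d$ and let
$$P_i=\sum_{s\le r}h_{s(i)}h_{s(i)}^T,\qquad\Sigma_{i\star}=\sum_{s>r}\lambda_{s(i)}h_{s(i)}h_{s(i)}^T,\qquad\delta=\operatorname{tr}(\Sigma_{1\star}^2)+\operatorname{tr}(\Sigma_{2\star}^2).$$
Also let $\underline\lambda=\min_i\lambda_{r(i)}$ and $\varrho=(\delta/r+\max_i\lambda_{r+1(i)}^2)^{1/2}$.

**Corollary 4.2.** *Assume (C-i), $r\ell_r=o(n)$, $\delta>0$, and $\underline\lambda\ge(1+g)\max_i\lambda_{r+1(i)}$ for a constant $g>0$. Put*
$$\Theta=\sum_{s\le r}\log^2\frac{\lambda_{s(1)}+\varrho}{\lambda_{s(2)}+\varrho}+\frac{\underline\lambda^2\,\|P_1-P_2\|_F^2}{\varrho(\underline\lambda+\varrho)}+\frac{\|\Sigma_{1\star}-\Sigma_{2\star}\|_F^2}{\varrho^2}.$$
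*If $n\Theta/(r\ell_r)\to\infty$, then $\operatorname{Power}(T)=1+o(1)$.*

The $r$ spikes may be tied or of different orders. In the setting of Ishii et al. (2019), the conditions become simple.

**Corollary 4.3.** *Assume (C-i) and (1.2), and take $r=1$. Then $\operatorname{Power}(T)=1+o(1)$ if*
$$n\|\Sigma_{1\star}-\Sigma_{2\star}\|_F^2/\delta\to\infty\qquad\text{or}\qquad n\xi^2\lambda_{1(1)}/\delta^{1/2}\to\infty.$$

For bounded $b$, the first condition is what (2.2) would require if an oracle removed the first PC from each population. The second improves the detectable order of $\xi^2$ by at least the factor $\lambda_{1(1)}/\delta^{1/2}$. They cover cases (a) and (b) of Example 2.1.

## 5. Optimality and discussions

We show that the rate $k/n$, the factor $\ell_k$ and the range of $k$ in (4.2) cannot be improved. In this section the data are Gaussian with zero means, $b$ is bounded, and the samples are labelled so that $n_2=n_{\min}$. Thus $n\asymp n_2$.

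**Theorem 5.1.** *For each $\beta\in(0,1)$ there is $c_\beta>0$, depending only on $\beta$, with the following property. Let $\Sigma_1$ be any positive definite matrix and let $1\le k\le\min\{d,n_2\}$. For any test whose size at $\Sigma_2=\Sigma_1$ is at most $\alpha$, there is $\Sigma_2$ with $\Delta_k\ge c_\beta k/n_2$ at which the power is at most $\alpha+\beta$.*

This bound applies even to tests that know $\Sigma_1$ and $k$. For bounded $k$ it matches Theorem 4.2 around every positive definite $\Sigma_1$. When $k$ is unknown and unbounded, the factor $\ell_k$ is needed, even within the SSE model.

**Theorem 5.2.** *Let $d\to\infty$ and $\Sigma_1=\operatorname{diag}(2^{-1},\dots,2^{-d})$. For any tests whose size at $\Sigma_2=\Sigma_1$ is at most $\alpha+o(1)$, there are $k\to\infty$ with $k\le n_2^{1/3}$, and $\Sigma_2$ with $\Delta_k\ge k\ell_k/(72n_2)$ eventually, at which the power is at most $\alpha+o(1)$.*

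Hence no test satisfies Theorems 4.1 and 4.2 with $\ell_k$ replaced by a sequence of smaller order.

**Proposition 5.1.** *Let $2(n_1+n_2)\le k\le d$ and $\beta>0$. For any test of size at most $\alpha$ under every Gaussian null distribution, there is a pair $(\Sigma_1,\Sigma_2)$ with $\Delta_k\ge2k$ at which the power is at most $\alpha+\beta$.*

Thus, when $n_1\asymp n_2$, no test allows $k=o(n)$ in (4.2) to be relaxed to $k=O(n)$.

## 6. Conclusion

The procedure (4.1) removes the eigenvalue model and the Gaussian assumption from the size theorem of Ishii et al. (2019), so no preliminary check of the eigenstructure is needed. It replaces their separation condition (2.1), and the Frobenius condition (2.2), by the weaker condition (4.2), which is optimal in the sense of Section 5.

The optimality concerns rates. Sample splitting loses constant factors, and we do not claim higher power than $T_{\rm IYA}$ at every alternative. In particular, we do not claim to dominate their power bound (4.3), which uses ratios of traces. We have not studied the finite-sample performance numerically.

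## Appendix A. Estimation in the new test procedure

Below, $c$ and $C$ are positive constants that depend only on $L$ and may change from line to line. All the $y_{ij}$ lie in the range of $\Sigma$, and $M(\tau)$ leaves that range invariant. In proving Propositions 3.1 and 3.2 and Theorems 4.1 and 4.2, we therefore restrict to it and assume that $\Sigma$ is positive definite.

### A.1. Preliminary bounds

Call a centered vector $v$ with covariance matrix $\Gamma$ *regular* if $\operatorname{Var}(v^TAv)\le L\operatorname{tr}\{(A\Gamma)^2\}$ for all symmetric $A$. For such $v$,
$$E(v^TAv)^2\le(1+L)\{\operatorname{tr}(A\Gamma)\}^2\qquad\text{if }A\succeq O.\tag{A.1}$$
Linear images of regular vectors are regular. So are sums of independent regular vectors, because $L\ge2$ and
$$\operatorname{Var}\{(v+v')^TA(v+v')\}=\operatorname{Var}(v^TAv)+\operatorname{Var}(v'^TAv')+4\operatorname{tr}(A\Gamma A\Gamma').$$
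Hence the $y_{ij}$ and the columns of $X_a$ are regular.

**Lemma A.1.** *Let the $n$ columns of $V$ be i.i.d. and regular with covariance matrix $\Gamma$, and let $B$ be symmetric. Then*

(i) $E\|V\|^2\le4\operatorname{tr}\Gamma+Cn\|\Gamma\|$;

(ii) $E\|V^TV-(\operatorname{tr}\Gamma)I_n\|\le C(n\|\Gamma\|+n^{1/2}\|\Gamma\|_F)$;

(iii) $E\|V^TBV\|_F^2\le n\{\operatorname{tr}(B\Gamma)\}^2+Ln^2\operatorname{tr}\{(B\Gamma)^2\}$.

*Proof.* (i) We adapt the barrier method of Batson et al. (2012) and Srivastava and Vershynin (2013). We may assume $\Gamma\succ O$. For $S\succeq O$, let $u(S)$ be the unique $u>\|S\|$ at which $\phi_S(u)=\operatorname{tr}\{\Gamma(uI-S)^{-1}\}$ equals $1/4$. Then $u(O)=4\operatorname{tr}\Gamma$.

Fix $S$, and write $u=u(S)$ and $R_t=\{(u+t)I-S\}^{-1}$ for $t\ge0$. If $v^TR_tv\le1/2$, then $u+t>\|S+vv^T\|$, and the Sherman–Morrison formula gives
$$\phi_{S+vv^T}(u+t)\le\phi_S(u+t)+2v^TR_t\Gamma R_tv\le\tfrac14-t\operatorname{tr}(\Gamma R_t^2)+2v^TR_t\Gamma R_tv.$$
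So $u(S+vv^T)>u+t$ requires either $v^TR_tv>1/2$ or $2v^TR_t\Gamma R_tv>t\operatorname{tr}(\Gamma R_t^2)$. We have $E(v^TR_tv)\le1/4$ and $\operatorname{tr}\{(\Gamma R_t)^2\}\le\|\Gamma\|\operatorname{tr}(\Gamma R_t^2)$. Chebyshev's inequality and (A.1) therefore yield
$$P\{u(S+vv^T)>u+t\}\le16L\|\Gamma\|\operatorname{tr}(\Gamma R_t^2)+\min\{1,4(1+L)\|\Gamma\|^2/t^2\}.$$
Since $\int_0^\infty\operatorname{tr}(\Gamma R_t^2)\,dt=1/4$, integration gives $Eu(S+vv^T)\le u(S)+C\|\Gamma\|$. Adding the columns one at a time proves (i).

(ii) The diagonal part has expected norm at most $(nL)^{1/2}\|\Gamma\|_F$. The off-diagonal part equals $4E_J(\Pi_JV^TV\Pi_{J^c})$, where $J$ is a uniform random subset of $\{1,\dots,n\}$ and $\Pi_J$ is the coordinate projection. Fix $J$, and let $V_J$ consist of the corresponding columns. Given $V_J$, the columns of $V_J^TV_{J^c}$ are i.i.d. and regular with covariance matrix $V_J^T\Gamma V_J$. Apply (i) to them, and then to $\Gamma^{1/2}V_J$:
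$$E\|V_J^TV_{J^c}\|^2\le4n\|\Gamma\|_F^2+CnE\|\Gamma^{1/2}V_J\|^2\le C(n\|\Gamma\|_F^2+n^2\|\Gamma\|^2).$$

(iii) Each off-diagonal entry has second moment $\operatorname{tr}\{(B\Gamma)^2\}$. Each diagonal entry has second moment at most $\{\operatorname{tr}(B\Gamma)\}^2+L\operatorname{tr}\{(B\Gamma)^2\}$. ∎

We also use a theorem of Oliveira (2016; Theorem 3.1 in the arXiv version). Let $z_1,\dots,z_n\in\mathbb R^p$ be i.i.d. with $E(z_1z_1^T)=I_p$ and $E(u^Tz_1)^4\le h^2$ for all unit vectors $u$, where $h>1$. Then, with probability at least $1-\beta$,
$$\lambda_{\min}\Big(n^{-1}\sum_jz_jz_j^T\Big)\ge1-C_0h\big[\{p+2\log(2/\beta)\}/n\big]^{1/2},\tag{A.2}$$
where $C_0$ is an absolute constant. For regular vectors we may take $h^2=1+L$.

### A.2. Estimation of $\tau_k$

*Proof of Proposition 3.1.* Write $X_a=\Sigma^{1/2}Z_a$, so that $X_1^TX_2=Z_1^T\Sigma Z_2$ and $E(Z_aZ_a^T)=I_d$. For a fixed matrix $B$, Chebyshev's inequality gives $\|BZ_a\|_F^2\le2\|B\|_F^2$ with probability at least $1-L/n$. Let $\Sigma_{>k}=\sum_{s>k}\lambda_sh_sh_s^T$. The Eckart–Young theorem and two applications of this bound give
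$$k\hat\tau_k^2\le\|Z_1^T\Sigma_{>k}Z_2\|_F^2\le4k\tau_k^2$$
with probability at least $1-2L/n$.

For the second claim, let $\psi_t(B)=\sum_s\min\{\sigma_s(B)^2/t^2,1\}$, where the $\sigma_s(B)$ are the singular values of $B$. We show that, for fixed $B$,
$$\psi_t(B)\ge\nu\ge1\quad\Longrightarrow\quad P\{\psi_t(BZ_a)<2\nu/3\}\le C\nu/n.\tag{A.3}$$
Choose a contraction $Q$ such that $\Gamma=QBB^TQ^T/t^2$ has $\|\Gamma\|\le1$ and $\operatorname{tr}\Gamma=\nu$. Put $\hat\Gamma=QBZ_aZ_a^TB^TQ^T/t^2$. Since $\min\{x,1\}\ge x-x^2/4$,
$$\psi_t(BZ_a)\ge\psi_t(QBZ_a)\ge\operatorname{tr}\hat\Gamma-\|\hat\Gamma\|_F^2/4.$$
Now $\|\Gamma\|_F^2\le\nu$, $\operatorname{Var}(\operatorname{tr}\hat\Gamma)\le L\nu/n$ and $E\|\hat\Gamma-\Gamma\|_F^2\le(1+L)\nu^2/n$. Hence $\operatorname{tr}\hat\Gamma\ge0.99\nu$ and $\|\hat\Gamma\|_F\le1.1\nu^{1/2}$, except with probability at most $C\nu/n$. This proves (A.3).

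If $d\le5k$, then $N(\hat\tau_k)\le5k$ trivially. Otherwise choose $t>0$ with $\psi_t(\Sigma)=5k$. Apply (A.3) to $\Sigma$ and $Z_2$, and then, given $Z_2$, to $(\Sigma Z_2)^T$ and $Z_1$. With probability tending to one,
$$2k\le20k/9\le\psi_t(X_1^TX_2)\le k+k\hat\tau_k^2/t^2.$$
Then $\hat\tau_k\ge t$, and $N(\hat\tau_k)\le N(t)\le\psi_t(\Sigma)=5k$. ∎

### A.3. The NR inverse

*Proof of Proposition 3.2.* Suppose $\nu\le\varepsilon^3n$, where $\varepsilon\in(0,1/4)$ will be chosen small in terms of $\beta$ and $L$. Until that choice is made, constants $C_\beta$ do not depend on $\varepsilon$. We use seven bounds, each obtained from Markov's inequality or (A.2) with failure probability at most $\beta/7$, and we work on the event that all of them hold. Write $\Delta=\Delta(\tau)$.

If $\tau=0$, then $d=N(0)\le\nu$. By (A.2) and Lemma A.1(i), the eigenvalues of $\Sigma^{1/2}M\Sigma^{1/2}$ lie in $[C_\beta^{-1},2]$, and the three claims follow.

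If $\tau>0$, rescale the data so that $\tau=1$, and take $\Sigma$ diagonal. Put
$$\Omega=\Sigma+I,\qquad W=\Sigma\Omega^{-1},\qquad\tilde D=\Omega^{-1/2}D\Omega^{-1/2}.$$
Then $\|W\|_F^2\le\nu$ and $\|\tilde D\|_F^2=\Delta$. Split the coordinates into the head $\{s:\lambda_s>\varepsilon\}$ and the remaining tail, marked by subscripts $h$ and $t$. Either part may be empty. The head has at most $4\nu/\varepsilon^2\le4\varepsilon n<n$ coordinates. The tail satisfies $\|\Sigma_t\|\le\varepsilon$ and $\|\Sigma_t\|_F^2\le4\nu$. Let $X_h$ and $X_t$ be the corresponding row blocks of $X_3$.

*Step 1: noise reduction.* By Lemma A.1(ii),
$$\|X_t^TX_t-(\operatorname{tr}\Sigma_t)I_n\|\le C_\beta\varepsilon\le1/4.$$
The matrix $X_h^TX_h$ is positive semidefinite and singular, so $|\hat\lambda_{\min}-\operatorname{tr}\Sigma_t|\le1/4$. Hence
$$F=X_t^TX_t+(1-\hat\lambda_{\min})I_n$$
has its eigenvalues in $[1/2,3/2]$. By (A.2) and Lemma A.1(i), $\Sigma_h/2\preceq X_hX_h^T\preceq C_\beta\Sigma_h$. Therefore $Q=(I+X_hF^{-1}X_h^T)^{-1}$ satisfies
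$$C_\beta^{-1}I\preceq\Omega_h^{1/2}Q\Omega_h^{1/2}\preceq3I.$$

*Step 2: a factorization.* Let $R_2=(F+X_h^TX_h)^{-1}$. Then $\|R_2\|\le1$ and $M=I-X_3R_2X_3^T$. The Woodbury identity gives
$$M_{hh}=Q,\qquad M_{th}=-X_tF^{-1}X_h^TQ,\qquad M_{tt}=I-X_tR_2X_t^T.$$
Define
$$Y=\begin{pmatrix}O\\\Omega_t^{1/2}X_t\end{pmatrix},\qquad R_0=\operatorname{diag}(\Omega_h^{1/2}Q\Omega_h^{1/2},\Omega_t),\qquad R_1=(F^{-1}X_h^TQ\Omega_h^{1/2},\ O),$$
of sizes $d\times n$, $d\times d$ and $n\times d$. Then
$$\Omega^{1/2}M\Omega^{1/2}=GRG^T,\qquad G=(I_d,\ Y),\qquad R=\begin{pmatrix}R_0&-R_1^T\\-R_1&-R_2\end{pmatrix}.\tag{A.4}$$
We have $C_\beta^{-1}I\preceq R_0\preceq3I$. Since $\|F^{-1/2}X_h^TQ^{1/2}\|\le1$, we also have $\|R_1\|\le\sqrt6$. So $\|R\|\le6$.

*Step 3: the effect of $Y$.* The columns of $n^{1/2}Y$ are regular with covariance matrix $\Gamma=\operatorname{diag}(O,\Sigma_t\Omega_t)$. Here $\|\Gamma\|\le2\varepsilon$ and $\|\Gamma\|_F^2\le16\nu$. Using Lemma A.1(iii) for the second bound,
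$$E\|\tilde DY\|_F^2\le2\varepsilon\Delta,\qquad E\|Y^T\tilde DY\|_F^2\le(16\nu/n+4L\varepsilon^2)\Delta.$$
Thus $B=G^T\tilde DG$ satisfies
$$\|B-\operatorname{diag}(\tilde D,O)\|_F^2\le C_\beta\varepsilon\Delta.\tag{A.5}$$
The columns of $n^{1/2}W^{1/2}Y$ have covariance matrix $\operatorname{diag}(O,\Sigma_t^2)$. So $E\|W^{1/2}Y\|_F^2\le4\nu$, and Lemma A.1(i) gives $E\|W^{1/2}Y\|^2\le C$. Consequently
$$\|W^{1/2}G\|\le C_\beta,\qquad\|G^TWG\|_F=\|W+W^{1/2}YY^TW^{1/2}\|_F\le C_\beta\nu^{1/2}.\tag{A.6}$$

*Step 4: conclusion.* From (A.4)–(A.6),
$$\|M\|_\Sigma^2=\operatorname{tr}\{(RG^TWG)^2\}\le C_\beta\nu,\qquad\|MDM\|_\Sigma^2=\|W^{1/2}GRBRG^TW^{1/2}\|_F^2\le C_\beta\Delta,$$
and
$$\operatorname{tr}\{(MD)^2\}=\operatorname{tr}\{(RB)^2\}\ge\operatorname{tr}\{(R_0\tilde D)^2\}-C_\beta\varepsilon^{1/2}\Delta\ge(C_\beta^{-2}-C_\beta\varepsilon^{1/2})\Delta.$$
Taking $\varepsilon$ small completes the proof. ∎

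## Appendix B. Proofs

For a fixed symmetric $A$, write $q=q_1(A)$, so that $Eq=\operatorname{tr}(AD)$. Put
$$\sigma^2=\sigma^2(A)=\sum_{i=1}^2\operatorname{tr}\{(A\Sigma_i)^2\}\le4\|A\|_\Sigma^2,\qquad\theta(A)=\frac{n^{1/2}Eq}{(Eq^2)^{1/2}},$$
with $\theta(A)=0$ if $q=0$ almost surely.

**Lemma B.1.** *Under (C-i), $q-Eq=q_{\rm d}+q_{\rm o}$, where $q_{\rm d}$ and $q_{\rm o}$ are centered and uncorrelated, and*
$$Eq_{\rm d}^2\le L\sigma^2/b,\qquad Eq_{\rm o}^2=2(1-1/b)\sigma^2,\qquad Eq_{\rm o}^4\le C\sigma^4.$$
*In particular, $\sigma^2\le\operatorname{Var}(q)\le L\sigma^2$.*

*Proof.* It suffices to treat each sample separately. With $e_u=(-1)^u(x_{iu}-\mu_i)$ and $f_u=\sum_{v<u}e_v$,
$$y_{i1}^TAy_{i1}-\operatorname{tr}(A\Sigma_i)=\frac1b\sum_{u=1}^b\{e_u^TAe_u-\operatorname{tr}(A\Sigma_i)\}+\frac2b\sum_{u=1}^be_u^TAf_u.$$
The two sums give the contributions to $q_{\rm d}$ and $q_{\rm o}$. The second-moment claims follow from independence. The second sum is a martingale, and $f_u$ is regular. Two applications of (A.1) give
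$$E(e_u^TAf_u)^4\le(1+L)E(f_u^TA\Sigma_iAf_u)^2\le(1+L)^2b^2\sigma^4.$$
Burkholder's inequality for martingale differences, $\|\sum_um_u\|_{L^4}^2\le C\sum_u\|m_u\|_{L^4}^2$, gives the fourth-moment bound. ∎

*Proof of Theorem 4.1.* Under $H_0$, $Eq=0$ and $\sigma(A)>0$ for every $A\ne O$. The variables $q_{\rm o}^2/\sigma^2$ are uniformly integrable by Lemma B.1. If $b\to\infty$, then $Eq_{\rm d}^2/\sigma^2\to0$ uniformly in $A$. Under (C-ii), the variables $q_{\rm d}^2/\sigma^2$ are uniformly integrable by convexity. In either case, for every $\varepsilon>0$,
$$\sup_{A\ne O}E\big[(q/\sigma)^2\,1\{|q|/\sigma>\varepsilon n^{1/2}\}\big]\to0.$$
Also $1\le E(q/\sigma)^2\le L$. Along any deterministic sequence of matrices $A\neq O$, this Lindeberg condition gives both the central limit theorem for $\sum_jq_j(A)$ and $\sum_jq_j(A)^2/(nEq^2)\to1$ in probability. Hence the distribution function of $t_6(A)$ converges to that of $N(0,1)$, uniformly in $A\ne O$. The matrix $A_{\hat k}$ is nonzero and independent of the sixth block, so conditioning on it proves the theorem. ∎

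The next lemma uses a standard symmetrization for self-normalized sums; compare Giné et al. (1997).

**Lemma B.2.** *Assume (C-i). Fix $A$, and write $t=t_a(A)$, $\theta=\theta(A)$ and $\theta_+=\max\{\theta,0\}$.*

(i) *For $u\ge1$, $P\{t>C(\theta_++u)\}\le2e^{-u^2/2}+e^{-cn}$.*

(ii) *If $\theta>0$ and $x>0$, then $P(t\le x)\le4(1+x^2)/\theta^2$.*

*Proof.* The case $q=0$ is trivial, so we normalize $Eq^2=1$.

(i) We have $|Eq|\le\|q\|_{L^{4/3}}$ and $\sigma^2\le E(qq_{\rm o})\le C\sigma\|q\|_{L^{4/3}}$. Since $1\le(Eq)^2+L\sigma^2$, it follows that $\|q\|_{L^{4/3}}\ge c$. Hölder's inequality gives $E|q|^{4/3}\le x^{4/3}+P(|q|>x)^{1/3}$ for $x>0$, so $P(|q|>c)\ge c$. By Hoeffding's inequality, $\sum_jq_j^2\ge cn$ except with probability at most $e^{-cn}$.

Let $(q_j^*)$ be an independent copy of $(q_j)$, and consider the events
$$\mathcal E=\Big\{\sum_jq_j>n^{1/2}(\theta+2+2u)+u\Big(\sum_jq_j^2\Big)^{1/2}\Big\},\qquad\mathcal E^*=\Big\{\sum_jq_j^*\le n^{1/2}(\theta+2),\ \sum_jq_j^{*2}\le4n\Big\}.$$
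Chebyshev's and Markov's inequalities give $P(\mathcal E^*)\ge1/2$. On $\mathcal E\cap\mathcal E^*$,
$$\sum_j(q_j-q_j^*)>u\Big\{\sum_j(q_j-q_j^*)^2\Big\}^{1/2}.$$
The differences are symmetric, so this has probability at most $e^{-u^2/2}$. Hence $P(\mathcal E)\le2e^{-u^2/2}$, and (i) follows.

(ii) If $\sum_jq_j\ge n^{1/2}\theta/2$ and $\sum_jq_j^2<n\theta^2/(4x^2)$, then $t>x$. These conditions fail with probabilities at most $4/\theta^2$ and $4x^2/\theta^2$. ∎

*Proof of Theorem 4.2.* Since $\Delta_k$ is nondecreasing, we may round $k$ up to a power of two and assume $k\in\mathcal K$. Fix $\beta\in(0,1)$, and put $M=M(\hat\tau_k)$ and $\Delta'=\Delta(\hat\tau_k)$. Apply Proposition 3.1, and then Proposition 3.2 with $\nu=5k$ conditionally on the first two blocks. With probability at least $1-\beta-o(1)$, the three bounds of Proposition 3.2 hold and $\Delta'\ge\Delta(2\tau_k)\ge\Delta_k/4$. We condition on such an outcome of the first three blocks.

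The variable $\operatorname{tr}(M\hat DMD)=n^{-1}\sum_{j\in\mathcal I_4}q_j(MDM)$ has mean at least $c_\beta\Delta'$. Its variance is at most $4L\|MDM\|_\Sigma^2/n\le C_\beta\Delta'/n=o(\Delta'^2)$. Also, by (A.1),
$$E\|M(\hat D-D)M\|_\Sigma^2\le\frac1n\sum_{i=1}^2E(y_{ij}^TM\Sigma My_{ij})^2\le\frac{4(1+L)\|M\|_\Sigma^4}{n}\le\frac{C_\beta k^2}{n},$$
where $j\in\mathcal I_4$. Hence, with total probability at least $1-2\beta-o(1)$,
$$\operatorname{tr}(A_kD)\ge c_\beta\Delta',\qquad\|A_k\|_\Sigma^2\le C_\beta(\Delta'+k^2/n).$$
By Lemma B.1, on this event
$$\theta(A_k)\ge c_\beta\min\{n^{1/2},(n\Delta')^{1/2},n\Delta'/k\}.$$
Each term of the minimum, divided by $\ell_k$, diverges by (4.2), $k\le n$ and $\ell_k=O(k)$. As $\beta$ is arbitrary, $\theta(A_k)/\ell_k\to\infty$ in probability. Lemma B.2(ii) then gives
$$t_5(A_{\hat k})/\ell_{\hat k}\ge t_5(A_k)/\ell_k\to\infty\quad\text{in probability}.\tag{B.1}$$

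Next, fix $a\ge2$. Given the first four blocks, apply Lemma B.2(i) to each $A_j$, $j\in\mathcal K$, with $u=a\ell_j$. Outside an event of probability at most
$$2\sum_{l\ge0}\{(l+4)\log2\}^{-a^2/2}+ne^{-cn},$$
we have $t_5(A_j)/\ell_j\le C\{\theta(A_j)_++a\}$ for all $j\in\mathcal K$. The series tends to zero as $a\to\infty$. Together with (B.1), this shows that $\theta(A_{\hat k})\to\infty$ in probability. Lemma B.2(ii), applied to the sixth block, gives $T\to\infty$ in probability. ∎

For the corollaries, put $c_{st}=(h_{s(1)}^Th_{t(2)})^2$. For any real numbers $a_s$ and $a'_t$,
$$\Big\|\sum_sa_sh_{s(1)}h_{s(1)}^T-\sum_ta'_th_{t(2)}h_{t(2)}^T\Big\|_F^2=\sum_{s,t}c_{st}(a_s-a'_t)^2.\tag{B.2}$$

*Proof of Corollary 4.1.* Assume (2.2). If $\|\Sigma_1\|_F$ and $\|\Sigma_2\|_F$ differ by a factor of more than two, (2.3) gives $\Delta_1\ge1/8$. Otherwise the left side of (2.2) is at least $\{\operatorname{tr}(\Sigma_1^2)+\operatorname{tr}(\Sigma_2^2)\}/(5n_{\min})$. In both cases $n\Delta_1\to\infty$, and Theorem 4.2 applies.

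Now assume (1.2) and (2.1), and suppose by symmetry that $\lambda_{1(1)}\ge\lambda_{1(2)}$. Weyl's inequality gives $\|D\|_F^2\ge(\lambda_{1(1)}-\lambda_{1(2)})^2$, and (B.2) gives $\|D\|_F^2\ge(\lambda_{1(1)}-\lambda_{2(2)})^2\xi^2$. By (1.2), $\Delta_\star=O(\|D\|_F^2)$ and the left side of (2.2) is $O(K)$. So (2.2) holds. ∎

*Proof of Corollary 4.2.* The matrix $\Sigma-(\Sigma_{1\star}+\Sigma_{2\star})/2$ has rank at most $2r$, so $\tau_{2r}^2\le\delta/(4r)\le\varrho^2$. Let
$$J=\operatorname{tr}\{(\Sigma_1+\varrho I)^{-1}D(\Sigma_2+\varrho I)^{-1}D\}=\sum_{s,t}c_{st}j_{st},\qquad j_{st}=\frac{(\lambda_{s(1)}-\lambda_{t(2)})^2}{(\lambda_{s(1)}+\varrho)(\lambda_{t(2)}+\varrho)}.$$
If $\Delta(\varrho)\le1$, then $\Sigma_i+\varrho I\succeq(\Sigma+\varrho I)/2$ for both $i$, and $J\le4\Delta(\varrho)$. Thus $\Delta_{2r}\ge\min\{1,J/4\}$. By Theorem 4.2 it suffices to show that $\Theta=O(J)$.

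For $x,y>0$ we have $(x-y)^2/(xy)\ge\log^2(x/y)$. Hence (B.2) and the Hoffman–Wielandt inequality bound the first term of $\Theta$ by $J$.

If $s,t>r$, then $j_{st}\ge(\lambda_{s(1)}-\lambda_{t(2)})^2/(4\varrho^2)$. If exactly one of $s,t$ exceeds $r$, let $x$ be the larger and $y$ the smaller of the two eigenvalues. Then $x\ge\underline\lambda$ and $y\le\min\{\varrho,x/(1+g)\}$. With $c_g=g^2/\{2(1+g)^2\}$,
$$j_{st}\ge\frac{c_gx^2}{\varrho(x+\varrho)}\ge c_g\max\Big\{\frac{\underline\lambda^2}{\varrho(\underline\lambda+\varrho)},\frac{y^2}{2\varrho^2}\Big\}.$$
Applying (B.2) to $P_1-P_2$ and to $\Sigma_{1\star}-\Sigma_{2\star}$ bounds the other two terms. ∎

*Proof of Corollary 4.3.* We pass to subsequences. If $\lambda_{1(1)}/\lambda_{1(2)}$ stays away from one, then (1.2), (2.3) and Weyl's inequality keep $\Delta_1$ away from zero, and Theorem 4.2 applies. If the ratio tends to one, the gap condition of Corollary 4.2 holds eventually, and $\delta\le\varrho^2\le2\delta=O(\underline\lambda^2)$. Either stated condition then gives $n\Theta\to\infty$. ∎

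For the lower bounds, write $m=n_2$. Let $\tau_k^\circ$ and $\Delta_k^\circ$ be defined as $\tau_k$ and $\Delta_k$, with $\Sigma_1$ in place of $\Sigma$.

**Lemma B.3.** *If $\Sigma_1\succ O$, then $\Delta_k\ge\min\{1/4,\Delta_k^\circ/9\}$.*

*Proof.* Suppose $\Delta_k\le1/4$. Put $\Omega=\Sigma+\tau_kI$, $P=\sum_{s>k}h_{s(1)}h_{s(1)}^T$ and $a=\|P\Sigma P\|_F$. Eigenvalue interlacing gives $k^{1/2}\tau_k\le a$. Hence $\|PDP\|_F\le\|P\Omega P\|\Delta_k^{1/2}\le a$. From $\Sigma=\Sigma_1-D/2$ we get $a\le k^{1/2}\tau_k^\circ+a/2$, so $\tau_k\le2\tau_k^\circ$. Also, $\Sigma_1+\tau_kI=\Omega+D/2\succeq3\Omega/4$. Therefore $\Omega\preceq3(\Sigma_1+\tau_k^\circ I)$, which implies $\Delta_k^\circ\le9\Delta_k$. ∎

In the next two proofs, $\Sigma_1$ is diagonal and $\Sigma_2=\Sigma_1^{1/2}\Gamma\Sigma_1^{1/2}$. With $w_s=\lambda_{s(1)}/(\lambda_{s(1)}+\tau_k^\circ)$, which is nonincreasing in $s$,
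$$\Delta_k^\circ=\sum_{s,t}w_sw_t(\Gamma-I)_{st}^2.\tag{B.3}$$

*Proof of Theorem 5.1.* Put $\eta=\beta/2$ and $N=\sum_sw_s^2$. If $\lambda_{k(1)}\ge\tau_k^\circ$, then $w_s\ge1/2$ for $s\le k$. Otherwise $w_s\ge\lambda_{s(1)}/(2\tau_k^\circ)$ for $s>k$. In either case $N\ge k/4$. We use the following bound on the Kullback–Leibler divergence, which follows from $\log(1+x)\le x$:
$$\operatorname{KL}\{N(0,I)\,\|\,N(0,I+H)\}\le\|H\|_F^2\qquad\text{if }H\succeq-I/2.\tag{B.4}$$

Suppose first that $w_1^2>N/2$. Take $\Gamma=\operatorname{diag}(1+\eta m^{-1/2},1,\dots,1)$. Then $\Delta_k^\circ\ge\eta^2k/(8m)$. By (B.4) and Pinsker's inequality, the power is at most $\alpha+\eta$. Lemma B.3 and $k\le m$ settle this case.

Now suppose that $w_1^2\le N/2$. Then $N^2/4\le\sum_{s<t}w_s^2w_t^2\le N^2/2$. Let $\varepsilon^2=\eta/(mN)$ and $p_t=\varepsilon^2w_t\sum_{s<t}w_s$, so that $p_t\le\varepsilon^2N\le1/2$. With independent standard normal variables $g_{ts}$ and $e_t$, define recursively
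$$\zeta_t=\varepsilon\sum_{s<t}(w_sw_t)^{1/2}g_{ts}\zeta_s+(1-p_t)^{1/2}e_t,\qquad t=1,\dots,d.$$
Given $g=(g_{ts})$, the vector $\zeta$ is centered Gaussian. Let $\Gamma=\Gamma(g)$ be its covariance matrix. This defines a prior on $\Sigma_2$.

Let $z_t\in\mathbb R^m$ collect the $t$th coordinates of the vectors $\Sigma_1^{-1/2}x_{2j}$. Under the null distribution, the $z_t$ are i.i.d. $N(0,I_m)$. Under the mixture, the law of $z_t$ given $z_1,\dots,z_{t-1}$ is $N(0,I_m+H_t)$, where
$$H_t=\varepsilon^2w_t\sum_{s<t}w_s(z_sz_s^T-I_m)\succeq-I_m/2.$$
By the chain rule and (B.4), with $E_0$ the null expectation,
$$\operatorname{KL}(\text{null}\,\|\,\text{mixture})\le\sum_tE_0\|H_t\|_F^2=\varepsilon^4m(m+1)\sum_{s<t}w_s^2w_t^2\le\eta^2.$$
So the prior mean of the power is at most $\alpha+\eta$.

It remains to bound (B.3) from below. For $s<t$,
$$\Gamma_{ts}=\varepsilon\sum_{s'<t}(w_{s'}w_t)^{1/2}g_{ts'}\Gamma_{s's},$$
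and $\Gamma_{ss}\ge1-p_s\ge1/2$. Given the rows of $g$ before row $t$, the entry $\Gamma_{ts}$ is therefore centered normal with variance at least $\varepsilon^2w_sw_t/4$. Put $u=\beta/8$, and call a pair $s<t$ small if $\Gamma_{ts}^2\le u^2\varepsilon^2w_sw_t$. Each pair is small with probability at most $2u$. By Markov's inequality, with prior probability at least $1-4u$, the small pairs carry at most half of $\sum_{s<t}w_s^2w_t^2$. On that event,
$$\Delta_k^\circ\ge u^2\varepsilon^2N^2/4\ge u^2\eta k/(16m).$$
If the power exceeded $\alpha+\beta$ throughout this event, its prior mean would exceed $\alpha+\beta-4u=\alpha+\eta$, a contradiction. Lemma B.3 completes the proof. ∎

*Proof of Theorem 5.2.* We combine a second-moment calculation as in Cai and Ma (2013) with the averaging over scales of Spokoiny (1996). Let $\Lambda=\lfloor\log_2\min\{d,m^{1/3}\}\rfloor$, which diverges. For each integer $l\in(\Lambda/2,\Lambda]$, put $k=2^l$, $p=k/4$ and $\varepsilon^2=\ell_k/(mp)$. Let $\Gamma=I+H$, where $H$ vanishes outside the coordinates in $(k/2,k]$ and there equals
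$$\varepsilon\begin{pmatrix}O&S\\S^T&O\end{pmatrix}.$$
Here $S$ is a $p\times p$ matrix of independent random signs. Then $\|H\|_F^2=k\ell_k/(2m)$, and $m\|H\|_F^4\to0$ uniformly in $l$. Since $\tau_k^\circ\le2^{-k}$, we have $w_s\ge1/2$ for $s\le k$. So (B.3) and Lemma B.3 give $\Delta_k\ge k\ell_k/(72m)$ eventually.

Let $\mathcal L_l$ be the likelihood ratio averaged over $S$, and let $H'$ be an independent copy of $H$. Gaussian integration and the power series of the logarithm give
$$E_0\mathcal L_l^2=E\det(I-HH')^{-m/2}\le e^{m\|H\|_F^4/2}\,Ee^{m\operatorname{tr}(HH')/2}\le\{1+o(1)\}e^{m^2\varepsilon^4p^2/2}.$$
The last exponential equals $\{\log(16k)\}^{1/2}=O(\Lambda^{1/2})$. Under the null distribution, the $\mathcal L_l$ have mean one, and they are independent because they involve disjoint coordinates. Their average therefore has variance $O(\Lambda^{-1/2})$. Hence the power averaged over $l$ and $S$ is at most $\alpha+o(1)$, and the same bound holds for some $(l,S)$. ∎

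*Proof of Proposition 5.1.* Put $r=n_1+n_2$. For an orthogonal matrix $Q$ and $\varepsilon\ge0$, let
$$\Sigma_1=Q\operatorname{diag}(I_r,O)Q^T,\qquad\Sigma_2=Q\operatorname{diag}(I_r,\varepsilon I_{k-r},O)Q^T.$$
For every $\varepsilon>0$, we have $\tau_k=0$ and $\Delta_k=4(k-r)\ge2k$.

Averaging the test over a Haar-distributed $Q$ gives a function of the $r\times r$ Gram matrix of all the observations. This Gram matrix has the law of $G_0+\varepsilon G_1$, where $G_0$ is Wishart with $r$ degrees of freedom and $G_1$ is independent of $G_0$. The law of $G_0$ has a density on the symmetric matrices, and translation is continuous in $L^1$. So the law of $G_0+\varepsilon G_1$ tends to that of $G_0$ in total variation as $\varepsilon\to0$. The value $\varepsilon=0$ belongs to $H_0$. Hence the averaged power is at most $\alpha+\beta$ for small $\varepsilon>0$, and so is the power for some $Q$. ∎
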